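\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sq}{^{\otimes2}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Time-uniform variance estimation in the particle filter at linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The single-run variance estimator of Lee and Whiteley is unbiased and, at a fixed time, consistent, but it collapses as the time horizon grows. We construct an estimator that has the same two properties in every model with positive transition densities, and that remains accurate at all times in strongly mixing models. In those models, with $N$ particles, it recovers the asymptotic variance of the filter with $L_r$ error $O(N^{-1/2})$ uniformly in time, and that of the normalizing constant at time $n$ with error $O\{(n/N)^{1/2}+n/N\}$. It runs online at expected cost $O(N)$ per step and has no lag or other parameter to tune. The first rate is optimal, as is the second for $n\le N$. We also prove that no estimator computed from the particles and their genealogy alone can match it: every such estimator has worst-case error at least of order $(\log N/N)^{1/2}$.
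\end{abstract}

\section{Introduction}

The Monte Carlo error of a particle filter can be assessed from a single run. \citet{chan2013} obtained a consistent estimator of the asymptotic variance by grouping particles according to their time $0$ ancestors. \citet[Theorem~1]{lee2018} gave a related estimator which is consistent for both normalized and unnormalized approximations, and exactly unbiased for the latter. \citet{du2021} and \citet{cerou2026} extended this work to adaptive algorithms and to general second-order averages. All these results concern a fixed time $n$. When $n$ is large relative to the number of particles $N$, the particles have one common ancestor, and the estimated variance of the filter is zero.

Two remedies are known. \citet{olsson2019} trace the genealogy over a fixed lag and bound the asymptotic bias uniformly in time, and \citet{mastrototaro2023} select the lag adaptively. These estimators give up unbiasedness, and their cost per step is $N$ times the lag. \citet{janati2024} replace ancestral lines by backward weights, built from the transition densities. This preserves unbiasedness, at a cost per step of order $N^3$, or $N^2$ after randomization. Their convergence theorems are for fixed $n$, and their evidence of stability is numerical. To our knowledge, the literature contains no time-uniform $N^{-1/2}$ error bound for a single-run variance estimator, at any cost.

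We give an estimator that satisfies all three conclusions of the theorem of Lee and Whiteley and, under strong mixing, has error $O(N^{-1/2})$ uniformly in time at linear expected cost. It leaves the particle filter unchanged and simulates no further particles, but it does evaluate ratios of transition densities. Some such information is necessary: we show that every estimator based only on the output of the filter, whatever rule it uses to choose or weight lags, loses a factor $(\log N)^{1/2}$.

The construction starts from that of \citet{janati2024}. We separate their approximation into a scalar factor and a centred signed measure on pairs of particles, and show that about $N/2$ weighted pairs suffice to carry this measure without bias. Centred signed measures are also behind the stable filter derivative approximations of \citet{delmoral2015} and \citet{olsson2020}. The idea of replacing backward sums by a few random draws is due to \citet{olsson2017}. Pairs of particles are used differently by \citet{kostov2017}, who run a separate particle system to approximate a second moment.

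\section{Particle filters}

\subsection{Notation and conventions}

The state space is $(\mathsf X,\mathcal X)$. The letters $\varphi$ and $F$ stand for bounded measurable functions on $\mathsf X$ and $\mathsf X^2$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_r$ for the $L_r$ norm of a random variable. Kernels and operators act on functions to their right and on measures to their left. We put $(f\otimes f')(x,x')=f(x)f'(x')$ and $f\sq=f\otimes f$, with the same notation for measures and kernels, and
\[
\Gamma F(x,x')=F(x,x)-F(x,x').
\]
Thus $\mu\sq(\Gamma\varphi\sq)$ is the variance of $\varphi$ under a probability measure $\mu$.

\subsection{Feynman--Kac models with densities}

A model consists of a probability measure $M_0$, Markov kernels $(M_p)_{p\ge1}$ and bounded, strictly positive functions $(G_p)_{p\ge0}$. Set $Q_p(x,{\rm d}y)=G_{p-1}(x)M_p(x,{\rm d}y)$ and
\[
\gamma_0=M_0,\qquad\gamma_p=\gamma_{p-1}Q_p,\qquad\eta_p=\gamma_p/\gamma_p(1),\qquad\pi_p=\eta_p\sq .
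\]
We also use $g_p=G_p/\eta_p(G_p)$, $\bar Q_p=Q_p/\eta_{p-1}(G_{p-1})$ and $\bar Q_{p,n}=\bar Q_{p+1}\cdots\bar Q_n$, an empty product being the identity. At time $p$ there will be $N_p=\lceil c_pN\rceil\ge2$ particles, where the $c_p$ are positive constants. The first condition below is assumed throughout, and the second only where stated.

\begin{itemize}
\item[(D)] For each $p\ge1$, $Q_p(x,{\rm d}y)=q_p(x,y)\lambda_p({\rm d}y)$ for a $\sigma$-finite measure $\lambda_p$ and a measurable $q_p:\mathsf X^2\to(0,\infty)$.
\item[(M)] For some $\epsilon\in(0,1)$ and all $p$, $\epsilon\le q_p\le1$ and $\epsilon\le c_p\le\epsilon^{-1}$.
\end{itemize}

Condition (D) holds in nondegenerate linear Gaussian and stochastic volatility models. Condition (M) is the usual strong mixing condition. Its bounds on $q_p$ hold, after rescaling $\lambda_p$, when the transition densities and the $G_p$ are bounded above and away from zero uniformly in $p$. Our algorithm uses $q_p$ only through the ratios $q_p(z,y)/q_p(x,y)$, so neither $\lambda_p$ nor $\epsilon$ needs to be known.

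\subsection{Particle approximations}

\begin{algo}\label{alg:pf}The particle filter with multinomial resampling.
\begin{enumerate}
\item Draw $\zeta_0^1,\ldots,\zeta_0^{N_0}$ independently from $M_0$.
\item For $p\ge1$, independently for $i=1,\ldots,N_p$: choose $A_{p-1}^i=k$ with probability proportional to $G_{p-1}(\zeta_{p-1}^k)$, then draw $\zeta_p^i$ from $M_p(\zeta_{p-1}^{A_{p-1}^i},\cdot)$.
\end{enumerate}
\end{algo}

Let $\eta_n^N=N_n^{-1}\sum_i\delta_{\zeta_n^i}$ and $\gamma_n^N=\{\prod_{p<n}\eta_p^N(G_p)\}\eta_n^N$, and define
\begin{equation}\label{eq:sigma}
\sigma_n^2(\varphi)=\sum_{p=0}^nc_p^{-1}\left[\eta_p\{\bar Q_{p,n}(\varphi)^2\}-\eta_n(\varphi)^2\right].
\end{equation}
It is known that $E\{\gamma_n^N(\varphi)\}=\gamma_n(\varphi)$ and that, as $N\to\infty$,
\[
N\,{\rm var}\{\gamma_n^N(\varphi)/\gamma_n(1)\}\to\sigma_n^2(\varphi),\qquad
NE[\{\eta_n^N(\varphi)-\eta_n(\varphi)\}^2]\to\sigma_n^2(\varphi-\eta_n(\varphi));
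\]
see \citet{delmoral2004} and \citet[Proposition~1 and Remark~2]{lee2018}.

We write $\pi_p^N=(\eta_p^N)\sq$, and $U_p^N$ for the average of $\delta_{(\zeta_p^i,\zeta_p^j)}$ over all ordered pairs $i\ne j$. Then
\begin{equation}\label{eq:UV}
\pi_p^N=U_p^N+N_p^{-1}U_p^N\Gamma .
\end{equation}

\subsection{A variance estimator}

Alongside the particles we maintain a scalar $w_p$, a set $P_p$ of ordered pairs of distinct indices, and real weights $\tau_p^{ij}$ for $(i,j)\in P_p$. These define a signed measure and its total absolute weight,
\begin{equation}\label{eq:SN}
S_p^N(F)=\frac N{N_p}U_p^N(\Gamma F)+\frac1{|P_p|}\sum_{(i,j)\in P_p}\tau_p^{ij}F(\zeta_p^i,\zeta_p^j),\qquad
\ell_p=\frac{2N}{N_p}+\frac1{|P_p|}\sum_{(i,j)\in P_p}|\tau_p^{ij}|,
\end{equation}
so that $|S_p^N(F)|\le\ell_p\|F\|$. A \emph{signed draw} $(\varsigma,Z,Z')$ from $S_p^N$ is equal to
\begin{itemize}
\item $(1,\zeta_p^i,\zeta_p^i)$ with $i$ uniform, with probability $N/(N_p\ell_p)$;
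\item $(-1,\zeta_p^i,\zeta_p^j)$ with $(i,j)$ uniform among distinct pairs, with probability $N/(N_p\ell_p)$;
\item $({\rm sign}\,\tau_p^{ij},\zeta_p^i,\zeta_p^j)$ with probability $|\tau_p^{ij}|/(|P_p|\ell_p)$, for each $(i,j)\in P_p$.
\end{itemize}
The mean of $\ell_p\varsigma F(Z,Z')$ is $S_p^N(F)$. Let $P_p^\circ=\{(2k-1,2k):1\le k\le\lfloor N_p/2\rfloor\}$.

\begin{algo}\label{alg:pairs}Propagation of the pair weights.
\begin{enumerate}
\item Set $w_0=1$, $P_0=P_0^\circ$ and $\tau_0^{ij}=0$.
\item For $p\ge1$, after step $p$ of Algorithm~\ref{alg:pf}:
\begin{enumerate}
\item Let $a_p^N$ be $S_{p-1}^N(G_{p-1}\sq)/\eta_{p-1}^N(G_{p-1})^2$, truncated to $[-N/2,N/2]$. Set $\kappa_p=1-a_p^N/N$ and $w_p=\kappa_pw_{p-1}$.
\item If $\ell_{p-1}\le N^{1/2}$, take a \emph{sparse step}. Set $P_p=P_p^\circ$ and $K_p=\lceil\ell_{p-1}^2\rceil$. Independently for each $(i,j)\in P_p$, take $K_p$ independent signed draws $(\varsigma_k,Z_k,Z_k')$ from $S_{p-1}^N$ and set
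\[
s_p^{ij}=\frac{\ell_{p-1}}{K_p}\sum_{k=1}^{K_p}\varsigma_k\,b_p^i(Z_k)\,b_p^j(Z_k'),\qquad
b_p^i(z)=\frac{q_p(z,\zeta_p^i)}{q_p(\zeta_{p-1}^{A_{p-1}^i},\zeta_p^i)} .
\]
\item Otherwise take a \emph{full step}. Let $P_p$ contain all pairs $i\ne j$ and set
\[
s_p^{ij}=S_{p-1}^N(b_p^i\otimes b_p^j),\qquad
b_p^i(z)=\frac{q_p(z,\zeta_p^i)}{\eta_{p-1}^N\{q_p(\cdot,\zeta_p^i)\}} .
\]
\item Set $\tau_p^{ij}=(s_p^{ij}-a_p^N)/\kappa_p$ for $(i,j)\in P_p$.
\end{enumerate}
\end{enumerate}
\end{algo}

The estimator is
\begin{equation}\label{eq:W}
W_n^N(\varphi)=(1-w_n)\eta_n^N(\varphi)^2+w_nS_n^N(\varphi\sq)/N .
\end{equation}
Over long horizons, multiplication by $N$ is no longer the correct rescaling. When $W_n^N(1)<1$ we use instead
\begin{equation}\label{eq:T}
T_n^N(\varphi)=N\,\frac{W_n^N(\varphi)-\eta_n^N(\varphi)^2W_n^N(1)}{1-W_n^N(1)}-N\eta_n^N(\varphi)^2\log\{1-W_n^N(1)\}.
\end{equation}
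In the two cases of most interest this reads
\[
T_n^N(\varphi-\eta_n^N(\varphi))=\frac{NW_n^N(\varphi-\eta_n^N(\varphi))}{1-W_n^N(1)},\qquad
T_n^N(1)=-N\log\{1-W_n^N(1)\}.
\]

Our main result follows. Parts 1--3 are the conclusions of \citet[Theorem~1]{lee2018}, now for $W_n^N$. Parts 4--7 are the improvement.

\begin{theorem}\label{thm:main}
For every $n\ge0$ and bounded $\varphi$:
\begin{enumerate}
\item $E\{\gamma_n^N(1)^2W_n^N(\varphi)\}={\rm var}\{\gamma_n^N(\varphi)\}$ for every $N$;
\item $NW_n^N(\varphi)\to\sigma_n^2(\varphi)$ in probability as $N\to\infty$;
\item $NW_n^N(\varphi-\eta_n^N(\varphi))\to\sigma_n^2(\varphi-\eta_n(\varphi))$ in probability as $N\to\infty$.
\end{enumerate}
If {\rm(M)} holds, there are constants $N_*$ and $C$ depending only on $\epsilon$, and $C_r$ depending only on $(\epsilon,r)$, such that for all $N\ge N_*$, $n\ge0$, $r\ge2$ and $\|\varphi\|\le1$, we have $W_n^N(1)<1$ and:
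\begin{enumerate}\setcounter{enumi}{3}
\item $\|T_n^N(\varphi-\eta_n^N(\varphi))-\sigma_n^2(\varphi-\eta_n(\varphi))\|_r\le C_rN^{-1/2}$;
\item $\|T_n^N(1)-\sigma_n^2(1)\|_r\le C_r\{(n/N)^{1/2}+n/N\}$;
\item $(n+1)^{-1}\|T_n^N(\varphi)-\sigma_n^2(\varphi)\|_r\le C_rN^{-1/2}$;
\item the expected cost of step $n$ of Algorithm~\ref{alg:pairs}, and of evaluating $W_n^N(\varphi)$ and $T_n^N(\varphi)$, is at most $CN$.
\end{enumerate}
\end{theorem}

Cost counts arithmetic operations, uniform random numbers and function evaluations. The proof of the theorem is in the appendix, as are all other proofs. It rests on the results of Sections~\ref{sec:moments} and~\ref{sec:uniform}.

Typically $\sigma_n^2(\varphi)$ grows linearly in $n$ when $\eta_n(\varphi)$ stays away from zero. Parts 5 and 6 then bound the relative error, with no restriction linking $n$ and $N$. The scalar $w_n$ records the part of the variance that accumulates over time, and $S_n^N$ records the part that is forgotten. Subtracting $a_p^N$ in step (d) keeps the two apart. The full step is a safeguard: under (M), Theorem~\ref{thm:S} below shows that its probability decays faster than every power of $N$, uniformly in time.

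\section{Moment properties of the pair approximations}\label{sec:moments}

\subsection{Lack-of-bias}

Let $\F_p$ be generated by all variables sampled in both algorithms up to and including step $p$, with $\F_{-1}$ trivial. The type of step $p$, and $P_p$, $K_p$, $a_p^N$, $w_p$ and $\gamma_p^N(1)$, are $\F_{p-1}$-measurable. Given $\F_{p-1}$, the particles $\zeta_p^i$ are independent with common law
\[
\phi_0=M_0,\qquad\phi_p=\eta_{p-1}^NQ_p/\eta_{p-1}^N(G_{p-1})\quad(p\ge1),
\]
and each $s_p^{ij}$ has the same law as $s_p^{12}$.

Define $\nu_p^N=w_p(\pi_p^N-S_p^N/N)$, so that $W_n^N(\varphi)=\eta_n^N(\varphi)^2-\nu_n^N(\varphi\sq)$. As in \citet{lee2018}, unbiasedness comes from subtracting an unbiased estimate of $\gamma_n(\varphi)^2$ from $\gamma_n^N(\varphi)^2$.

\begin{lemma}\label{lem:unbiased}
For $p\ge1$ and $(i,j)\in P_p$, $E(|s_p^{ij}|\mid\F_{p-1})$ is finite and
\begin{equation}\label{eq:onestep}
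E\{s_p^{ij}F(\zeta_p^i,\zeta_p^j)\mid\F_{p-1}\}=S_{p-1}^N(Q_p\sq F)/\eta_{p-1}^N(G_{p-1})^2 .
\end{equation}
Moreover, $E\{\gamma_n^N(1)^2\nu_n^N(F)\}=\gamma_n\sq(F)$ for all $n$.
\end{lemma}

The sparse step avoids the sum in the denominator of the full step because the ancestor $A_{p-1}^i$ is a size-biased draw, so that a reciprocal evaluated at it is unbiased. This device is classical in survey sampling \citep{lahiri1951}. Martingale proofs of lack-of-bias for other variance estimators appear in \citet{du2021}, \citet{janati2024} and \citet{cerou2026}.

\subsection{Asymptotic variances}

Define $D_pF=\bar Q_p\sq\{F-\pi_p(F)\}$ and $D_{p,n}=D_{p+1}\cdots D_n$. Since $\pi_{p-1}\bar Q_p\sq=\pi_p$, we have $D_{p,n}F=\bar Q_{p,n}\sq\{F-\pi_n(F)\}$ for $p<n$. The quantities approximated by Algorithm~\ref{alg:pairs} are
\[
S_n=\sum_{p=0}^nc_p^{-1}\pi_p\Gamma D_{p,n},\qquad a_p=S_{p-1}(g_{p-1}\sq).
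\]

\begin{lemma}\label{lem:limit}
We have $S_n(1)=0$, $\sigma_n^2(1)=\sum_{p=1}^na_p$ and $\sigma_n^2(\varphi)=S_n(\varphi\sq)+\eta_n(\varphi)^2\sigma_n^2(1)$.
\end{lemma}

\subsection{Error decomposition and consistency}

The errors of the particle filter itself enter through
\[
e_p=\pi_p^N-\pi_p,\qquad d_p=\phi_p\sq-\pi_p,\qquad u_p=\eta_{p-1}^N(g_{p-1})^{-2}-1 .
\]
From the definitions and $\pi_{p-1}D_p=0$, we have $d_0=0$ and, for $p\ge1$,
\begin{equation}\label{eq:ud}
1+u_p=\{1+e_{p-1}(g_{p-1}\sq)\}^{-1},\qquad d_p(F)=(1+u_p)\,e_{p-1}(D_pF).
\end{equation}
Let $\xi_p(F)=S_p^N(F)-E\{S_p^N(F)\mid\F_{p-1}\}$. Define $\beta_p$ by
\[
S_p^N-S_p=(S_{p-1}^N-S_{p-1})D_p+\xi_p+\beta_p,
\]
the first term on the right being absent when $p=0$. Iterating gives
\begin{equation}\label{eq:error}
(S_n^N-S_n)(F)=\sum_{p=0}^n(\xi_p+\beta_p)(D_{p,n}F).
\end{equation}

\begin{lemma}\label{lem:beta}
We have $\beta_0=(N/N_0-c_0^{-1})\pi_0\Gamma$. For $p\ge1$, if the truncation in step {\rm(a)} is inactive, then $a_p^N=(1+u_p)S_{p-1}^N(g_{p-1}\sq)$ and
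\[
\beta_p(F)=\Big(\frac N{N_p}-\frac1{c_p}\Big)\pi_p(\Gamma F)+\frac N{N_p}d_p(\Gamma F)
+\Big(\frac{1+u_p}{\kappa_p}-1\Big)S_{p-1}^N(D_pF)-\frac{a_p^N}{\kappa_p}d_p(F).
\]
\end{lemma}

The next lemma requires no bound on the density ratios.

\begin{lemma}\label{lem:consistent}
For fixed $p$ and $F$, as $N\to\infty$, $\ell_p$ is bounded in probability, and $S_p^N(F)\to S_p(F)$ and $a_{p+1}^N\to a_{p+1}$ in probability.
\end{lemma}

\section{Time-uniform bounds}\label{sec:uniform}

\subsection{Expansions for the particle filter}

In this section (M) holds, and $F$ is deterministic with $\|F\|\le1$. We write $Y=\cO(\delta)$ if $\|Y\|_r\le C_r\delta$ for every $r\ge2$, with $C_r$ depending only on $(\epsilon,r)$. By the Cauchy--Schwarz inequality, $\cO(\delta)\cO(\delta')=\cO(\delta\delta')$. We say that a family $(Y_n)$ has a \emph{martingale expansion} if
\begin{equation}\label{eq:expansion}
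Y_n=\sum_{k=0}^n\Delta_{k,n}+\cO(N^{-1}),\qquad E(\Delta_{k,n}\mid\F_{k-1})=0,\qquad\Delta_{k,n}=\cO(\varrho^{n-k}N^{-1/2}),
\end{equation}
where $\Delta_{k,n}$ is $\F_k$-measurable and $\varrho\in(0,1)$ depends only on $\epsilon$. This implies $Y_n=\cO(N^{-1/2})$.

The following lemma applies standard stability arguments \citep{delmoral2001,delmoral2004} on $\mathsf X^2$. We include its proof for completeness.

\begin{lemma}\label{lem:stable}
With $\rho=1-\epsilon^2$, we have $\|D_{p,n}F\|\le2\epsilon^{-2}\rho^{n-p}$. Each of $e_n(F)$, $d_n(F)$ and $u_n$ has a martingale expansion.
\end{lemma}

In particular, $S_n(F)$ and $a_n$ are bounded by constants depending only on $\epsilon$.

\subsection{Stability of the pair weights}

The difficulty in using (\ref{eq:error}) is that the local errors have size $\ell_{p-1}N^{-1/2}$, while a single step can multiply $\ell_p$ by a constant greater than one. We first obtain a crude bound that holds for every realization.

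\begin{lemma}\label{lem:crude}
There are $N_*$ and $C$, depending only on $\epsilon$, such that for $N\ge N_*$ we have $\ell_p\le CN^{1/2}\le N/2$ for all $p$, and the truncation in step {\rm(a)} is never active.
\end{lemma}

This is just enough for (\ref{eq:error}) to bound the moments of $S_p^N(F)$ for each fixed $F$. Up to noise controlled by $K_{p+1}$, the next weights are integrals against $S_p^N$. The moments of $\ell_{p+1}$ are therefore bounded, and a second use of (\ref{eq:error}) gives the correct rate.

\begin{theorem}\label{thm:S}
Under {\rm(M)}, for $N\ge N_*$ and all $n$:
\begin{enumerate}
\item $\ell_n=\cO(1)$;
\item $S_n^N(F)-S_n(F)=\cO(N^{-1/2})$;
\item $\sum_{p=1}^n(a_p^N-a_p)=\cO\{(n/N)^{1/2}+n/N\}$.
\end{enumerate}
\end{theorem}

\section{Estimators for updated measures}

Let $\hat\eta_n(\varphi)=\eta_n(G_n\varphi)/\eta_n(G_n)$, and define $\hat\eta_n^N$ from $\eta_n^N$ in the same way. Put
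\[
\psi_n=g_n\{\varphi-\hat\eta_n(\varphi)\},\qquad\psi_n^N=G_n\{\varphi-\hat\eta_n^N(\varphi)\}/\eta_n^N(G_n).
\]
The limit of $NE[\{\hat\eta_n^N(\varphi)-\hat\eta_n(\varphi)\}^2]$ is $\sigma_n^2(\psi_n)$ \citep[Proposition~2]{lee2018}. The same pair weights estimate it.

\begin{corollary}\label{cor:updated}
Under {\rm(M)}, for $N\ge N_*$, $r\ge2$ and $\|\varphi\|\le1$, $\sup_n\|T_n^N(\psi_n^N)-\sigma_n^2(\psi_n)\|_r\le C_rN^{-1/2}$.
\end{corollary}

\section{Lower bounds}

A lower bound must restrict what the estimator knows, since (\ref{eq:sigma}) is determined by the model. Call an estimator \emph{genealogical} if it is a measurable, possibly randomized, function of the whole output $(\zeta_{0:n},A_{0:n-1})$ of Algorithm~\ref{alg:pf}, where this function may depend on $n$, $N$, $\varphi$ and $(G_p)$. The estimators of \citet{chan2013}, \citet{lee2018}, \citet{olsson2019} and \citet{mastrototaro2023} are genealogical. Call an estimator \emph{density-based} if the function may also depend on $(q_p)$, but not otherwise on $M_0$ or $(\lambda_p)$. Our estimator and the backward sampling estimators are density-based.

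Take $\mathsf X=[0,1)\times\{-1,1\}$, $\varphi(z,y)=y$ and $c_p=1$. Let $\mathcal M$ be the class of models on $\mathsf X$ satisfying (M) with $\epsilon=1/3$.

\begin{theorem}\label{thm:lower}
There is a universal $c_*>0$ such that the following hold for all $n\ge1$ and $N\ge2$.
\begin{enumerate}
\item For every genealogical estimator $\hat\sigma$,
\[
\sup_{\mathcal M}\pr\left[|\hat\sigma-\sigma_n^2(\varphi-\eta_n(\varphi))|\ge c_*\{\min(n,\log N)/N\}^{1/2}\right]\ge1/4 .
\]
\item For every density-based estimator $\hat\sigma$,
\[
\sup_{\mathcal M}\pr\{|\hat\sigma-\sigma_n^2(\varphi-\eta_n(\varphi))|\ge c_*N^{-1/2}\}\ge1/4,\qquad
\sup_{\mathcal M}\pr\{|\hat\sigma-\sigma_n^2(1)|\ge c_*(n/N)^{1/2}\}\ge1/4 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} holds uniformly over $\mathcal M$. Its part 4 is therefore beyond the reach of every genealogical estimator and has the optimal order among density-based ones. Its part 5 has the optimal order among density-based estimators when $n\le N$.

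\section{Discussion}

\subsection{Estimators based on backward sampling}

The proofs of parts 1--6 of Theorem~\ref{thm:main} use only two facts about the choice of step: it is $\F_{p-1}$-measurable, and a sparse step requires $\ell_{p-1}\le N^{1/2}$. These parts therefore also hold when every step is full. In that case $\nu_0^N=U_0^N$, and (\ref{eq:nu}) in the appendix reduces to
\[
\nu_p^N(F)=\frac1{N_p(N_p-1)}\sum_{i\ne j}\nu_{p-1}^N(b_p^i\otimes b_p^j)F(\zeta_p^i,\zeta_p^j).
\]
For $N_p=N$, $\gamma_n^N(1)^2\nu_n^N$ is then the backward sampling approximation of $\gamma_n\sq$ in \citet[equation (4.16) with $b=0$]{janati2024}. So our results also describe that approximation over long horizons.

\begin{corollary}\label{cor:bs}
Assume {\rm(M)}, and let $N\to\infty$ with $n=o(N^2)$. For Algorithm~\ref{alg:pairs}, and also when every step is full,
\[
NW_n^N(\varphi-\eta_n^N(\varphi))-\exp\{-\sigma_n^2(1)/N\}\,\sigma_n^2(\varphi-\eta_n(\varphi))\to0\quad\text{in probability}.
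\]
\end{corollary}

Backward weights alone thus underestimate the variance once $\sigma_n^2(1)$ is comparable with $N$. Division by $1-W_n^N(1)$ corrects this at every horizon.

\subsection{Final remarks}

The original estimator of \citet{lee2018} needs no densities, and so applies to Metropolis kernels, which (D) excludes. Our time-uniform results require (M), and we have not established them under the weaker conditions appropriate to non-compact state spaces. The bound on cost holds in expectation, the constants have not been optimized, and we make no claim about numerical performance at small $N$. We do not know whether the term $n/N$ in part 5 of Theorem~\ref{thm:main} can be reduced when $n>N$.

\appendix
\section*{Appendix}

Integrating the tail bounds of \citet{hoeffding1963} gives the following inequality, which we often apply conditionally. Let $Y$ be a mean of $m$ independent and identically distributed variables, or a $U$-statistic of order two in $m\ge2$ such variables, with summands bounded in modulus by $B$. Then
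\begin{equation}\label{eq:hoeffding}
\|Y-E(Y)\|_r\le C_rBm^{-1/2}.
\end{equation}

Under (M), the functions $b_p^i$, $g_p$ and $G_p/\eta_p^N(G_p)$ take values in $[\epsilon,\epsilon^{-1}]$. Also $\epsilon N\le N_p\le2N/\epsilon$, $|N/N_p-c_p^{-1}|\le\epsilon^{-2}N^{-1}$ and $\ell_p\ge\epsilon$. Since $\kappa_p\ge1/2$ always, (M) gives
\begin{equation}\label{eq:trivial}
|s_p^{ij}|\le\epsilon^{-2}\ell_{p-1},\qquad|a_p^N|\le\epsilon^{-2}\ell_{p-1},\qquad|\tau_p^{ij}|\le4\epsilon^{-2}\ell_{p-1}.
\end{equation}
The bound on $a_p^N$ holds before truncation as well.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:unbiased}, $E\{\gamma_n^N(1)^2W_n^N(\varphi)\}=E\{\gamma_n^N(\varphi)^2\}-\gamma_n(\varphi)^2$. This is part 1.

By Lemmas~\ref{lem:limit} and~\ref{lem:consistent}, $w_n\to1$, $N(1-w_n)\to\sigma_n^2(1)$ and $S_n^N(\varphi\sq)\to S_n(\varphi\sq)$ in probability. Part 2 follows from (\ref{eq:W}) and Lemma~\ref{lem:limit}. Write $\bar\varphi=\varphi-\eta_n(\varphi)$ and $\tilde\varphi=\varphi-\eta_n^N(\varphi)$. Then $NW_n^N(\tilde\varphi)=w_nS_n^N(\tilde\varphi\sq)$, $S_n(\bar\varphi\sq)=\sigma_n^2(\bar\varphi)$ and
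\begin{equation}\label{eq:recentre}
|S_n^N(\tilde\varphi\sq)-S_n^N(\bar\varphi\sq)|\le4\|\varphi\|\,\ell_n\,|\eta_n^N(\varphi)-\eta_n(\varphi)| .
\end{equation}
Part 3 now follows from Lemma~\ref{lem:consistent}.

Assume (M). We have $1-W_n^N(1)=w_n\{1-S_n^N(1)/N\}$, which is positive because $w_n>0$ and $|S_n^N(1)|\le\ell_n\le N/2$. Substituting (\ref{eq:W}) into (\ref{eq:T}) gives
\begin{align}
T_n^N(\varphi)&=\frac{S_n^N(\varphi\sq)-\eta_n^N(\varphi)^2S_n^N(1)}{1-S_n^N(1)/N}+\eta_n^N(\varphi)^2T_n^N(1),\label{eq:T1}\\
T_n^N(1)&=-N\sum_{p=1}^n\log(1-a_p^N/N)-N\log\{1-S_n^N(1)/N\}.\label{eq:T2}
\end{align}
By Theorem~\ref{thm:S}, $S_n^N(1)=\cO(N^{-1/2})$. By Lemma~\ref{lem:stable}, $\eta_n^N(\varphi)-\eta_n(\varphi)=e_n(\varphi\otimes1)=\cO(N^{-1/2})$. Part 4 follows from (\ref{eq:T1}) applied to $\tilde\varphi$, together with (\ref{eq:recentre}) and Theorem~\ref{thm:S}.

In part 5 both sides vanish when $n=0$. For $n\ge1$, use $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$, and $a_p^N=\cO(1)$. Then (\ref{eq:T2}) gives $T_n^N(1)=\sum_{p=1}^na_p^N+\cO(N^{-1/2}+n/N)$, and Theorem~\ref{thm:S} and Lemma~\ref{lem:limit} complete the argument.

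For part 6, the fraction in (\ref{eq:T1}) is $S_n(\varphi\sq)+\cO(N^{-1/2})$. By part 5 and the bound $\sigma_n^2(1)\le Cn$, the other term is $\eta_n(\varphi)^2\sigma_n^2(1)+\cO(nN^{-1/2})$. Apply Lemma~\ref{lem:limit}.

For part 7, the alias method \citep{vose1991} produces signed draws in constant time after $O(N+|P_{n-1}|)$ preliminary operations. A sparse step therefore costs $O(NK_n+|P_{n-1}|)$. A full step amounts to two matrix products and costs $O(N^3)$. Evaluating the estimators costs $O(N+|P_n|)$. By Theorem~\ref{thm:S}, $E(\lceil\ell_p^2\rceil)\le C$ and $\pr(\ell_p>N^{1/2})\le E(\ell_p^4)/N^2\le CN^{-2}$ for all $p$. Each contribution thus has expectation $O(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Write $\bar G=\eta_{p-1}^N(G_{p-1})$. Given $\F_{p-1}$, the pairs $(A_{p-1}^i,\zeta_p^i)$ are independent, and
\begin{equation}\label{eq:joint}
\pr(A_{p-1}^i=k,\ \zeta_p^i\in{\rm d}y\mid\F_{p-1})=q_p(\zeta_{p-1}^k,y)\lambda_p({\rm d}y)/(N_{p-1}\bar G).
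\end{equation}
For either type of step, summing over $k$ and integrating over $y$ gives $E\{b_p^i(z)\varphi(\zeta_p^i)\mid\F_{p-1}\}=Q_p(\varphi)(z)/\bar G$. Hence, for $i\ne j$,
\[
E\{b_p^i(z)b_p^j(z')F(\zeta_p^i,\zeta_p^j)\mid\F_{p-1}\}=Q_p\sq F(z,z')/\bar G^2 .
\]
Averaging over the signed draws, or integrating against $S_{p-1}^N$, yields (\ref{eq:onestep}). It also yields $E(|s_p^{ij}|\mid\F_{p-1})\le\|G_{p-1}\|^2\ell_{p-1}/\bar G^2$. Now $|\tau_p^{ij}|\le2|s_p^{ij}|+N$, and $\gamma_p^N(1)=\gamma_{p-1}^N(1)\bar G$ is bounded, so $E\{\gamma_p^N(1)^2\ell_p\}<\infty$ by induction. As $0<w_p\le(3/2)^p$, the variable $\gamma_p^N(1)^2\nu_p^N(F)$ is integrable.

By (\ref{eq:UV}) and (\ref{eq:SN}), $\nu_0^N=U_0^N$ and
\begin{equation}\label{eq:nu}
\nu_p^N(F)=w_{p-1}\Big\{\kappa_pU_p^N(F)-\frac1{N|P_p|}\sum_{(i,j)\in P_p}(s_p^{ij}-a_p^N)F(\zeta_p^i,\zeta_p^j)\Big\}.
\end{equation}
Since $\kappa_p+a_p^N/N=1$, (\ref{eq:onestep}) gives
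\[
E\{\nu_p^N(F)\mid\F_{p-1}\}=w_{p-1}\Big\{\phi_p\sq(F)-\frac{S_{p-1}^N(Q_p\sq F)}{N\bar G^2}\Big\}=\frac{\nu_{p-1}^N(Q_p\sq F)}{\bar G^2}.
\]
Multiply by $\gamma_p^N(1)^2$, iterate, and use $E\{U_0^N(F)\}=M_0\sq(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\Sigma_n=\sum_{p=0}^nc_p^{-1}\pi_p\Gamma\bar Q_{p,n}\sq$, so that $\sigma_n^2(\varphi)=\Sigma_n(\varphi\sq)$. Since $\Gamma1=0$, we have $S_n(F)=\Sigma_n(F)-\pi_n(F)\Sigma_n(1)$. This gives the first and third claims. The second follows from $\Sigma_0(1)=0$ and $\Sigma_n(1)=\Sigma_{n-1}(g_{n-1}\sq)=a_n+\Sigma_{n-1}(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
The expressions for $\beta_0$ and $a_p^N$ are immediate. By (\ref{eq:onestep}),
\[
E\{S_p^N(F)\mid\F_{p-1}\}=\frac N{N_p}\phi_p\sq(\Gamma F)+\frac1{\kappa_p}\left\{(1+u_p)S_{p-1}^N(\bar Q_p\sq F)-a_p^N\phi_p\sq(F)\right\}.
\]
As $\bar Q_p\sq F=D_pF+\pi_p(F)g_{p-1}\sq$, the term in braces equals $(1+u_p)S_{p-1}^N(D_pF)-a_p^Nd_p(F)$. Because $S_p=c_p^{-1}\pi_p\Gamma+S_{p-1}D_p$, we obtain $\beta_p(F)$ by subtracting $c_p^{-1}\pi_p(\Gamma F)+S_{p-1}^N(D_pF)$.
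\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consistent}]
All limits in $N$ are in probability. By (\ref{eq:UV}) and (\ref{eq:hoeffding}), $e_p(F)-d_p(F)\to0$. Induction using (\ref{eq:ud}) then shows that $e_p(F)$, $d_p(F)$ and $u_p$ tend to zero. The claim about $a_{p+1}^N$ therefore follows from the claim about $S_p^N$.

Call a family $Y_R^N\ge0$ \emph{negligible} if $\lim_{R\to\infty}\limsup_N\pr(Y_R^N>\delta)=0$ for every $\delta>0$. We prove by induction that $S_p^N(F)\to S_p(F)$ for all $F$, and that
\[
t_p(R)=|P_p|^{-1}\sum_{(i,j)\in P_p}(|\tau_p^{ij}|-R)_+
\]
is negligible. The second property implies that $\ell_p\le2/c_p+R+t_p(R)$ is bounded in probability. Both properties hold at $p=0$, so assume them at $p-1$. Then $a_p^N\to a_p$, the truncation in step (a) is inactive with probability tending to one, and $\beta_p(F)\to0$ by Lemma~\ref{lem:beta}. It remains to treat $\xi_p(F)$ and $t_p$.

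Let $h_R(z,x)=\int\{q_p(z,y)-Rq_p(x,y)\}_+\lambda_p({\rm d}y)$. We have $h_R\le\|G_{p-1}\|$, and $h_R\downarrow0$ pointwise because $q_p>0$. With $\bar G=\eta_{p-1}^N(G_{p-1})$, (\ref{eq:joint}) gives
\[
E[\{b_p^i(z)-R\}_+\mid\F_{p-1}]\le\eta_{p-1}^N\{h_R(z,\cdot)\}/\bar G .
\]
This is an equality in a sparse step and follows by convexity in a full step. Next, let $0\le f\le\|G_{p-1}\|$ and $R'>0$. Since $N_{p-1}\le3|P_{p-1}^\circ|$, the means of $\ell_{p-1}f(Z)$ and $\ell_{p-1}f(Z')$ under a signed draw from $S_{p-1}^N$ are each at most
\[
(2/c_{p-1}+3R')\,\eta_{p-1}^N(f)+\|G_{p-1}\|\,t_{p-1}(R').
\]

Define $s_{p,R}^{ij}$ in the same way as $s_p^{ij}$, with each $b$ replaced by $b\wedge R$. Using $bb'-(b\wedge R)(b'\wedge R)\le(b-R)_+b'+b(b'-R)_+$ and conditional independence, we obtain
\[
m_R:=E(|s_p^{12}-s_{p,R}^{12}|\mid\F_{p-1})\le\frac{2\|G_{p-1}\|}{\bar G^2}\left\{(2/c_{p-1}+3R')\,\pi_{p-1}^N(h_R)+\|G_{p-1}\|\,t_{p-1}(R')\right\}.
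\]
Letting $N$, then $R$, then $R'$ tend to infinity shows that $m_R$ is negligible. By the conditional Markov inequality, so is $m_R'=|P_p|^{-1}\sum|s_p^{ij}-s_{p,R}^{ij}|$.

Replacing $s_p^{ij}$ by $s_{p,R}^{ij}$ changes $\xi_p(F)$ by at most $2\|F\|(m_R+m_R')$. After this replacement $\xi_p(F)$ tends to zero for each fixed $R$, by (\ref{eq:hoeffding}) and $|s_{p,R}^{ij}|\le R^2\ell_{p-1}$. Hence $\xi_p(F)\to0$. Finally, $t_p(R'')\le2m_R'$ on the event $\{2(R^2\ell_{p-1}+|a_p^N|)\le R''\}$. Choosing first $R$ and then $R''$ large shows that $t_p$ is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By (M), $\bar Q_{p,n}(1)(x)\ge\epsilon\bar Q_{p,n}(1)(x')$ for all $x,x'$. As $\eta_p\bar Q_{p,n}(1)=1$, it follows that $\epsilon\le\bar Q_{p,n}(1)\le\epsilon^{-1}$. The Markov kernel $R_{p,n}(x,\cdot)=\bar Q_{p,n}(x,\cdot)/\bar Q_{p,n}(1)(x)$ is the product, over $k=p+1,\ldots,n$, of the Markov kernels proportional to $q_k(x,y)\bar Q_{k,n}(1)(y)\lambda_k({\rm d}y)$. Each of these dominates $\epsilon$ times a probability measure not depending on $x$. Hence $R_{p,n}\sq F$ has oscillation at most $2\rho^{n-p}$. Since $\pi_n(F)$ is an average of the values of $R_{p,n}\sq F$, the bound on $D_{p,n}F$ follows.

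By (\ref{eq:hoeffding}), $(U_p^N-\phi_p\sq)(F)$ is a martingale difference of size $\cO(N^{-1/2})$. By (\ref{eq:UV}), it differs from $(\pi_p^N-\phi_p\sq)(F)$ by at most $2/N_p$. Put $f_p=\bar Q_{p,n}\sq\{F-\pi_n(F)\}$ and $h_p=\bar Q_{p,n}\sq(1)\in[\epsilon^2,\epsilon^{-2}]$. The ratio $\phi_p\sq(f_p)/\phi_p\sq(h_p)$ equals $\pi_{p-1}^N(f_{p-1})/\pi_{p-1}^N(h_{p-1})$ for $p\ge1$, and vanishes for $p=0$. Therefore
\[
e_n(F)=\sum_{p=0}^n\left\{\frac{\pi_p^N(f_p)}{\pi_p^N(h_p)}-\frac{\phi_p\sq(f_p)}{\phi_p\sq(h_p)}\right\}=\sum_{p=0}^n\cO(\rho^{n-p}N^{-1/2})=\cO(N^{-1/2}).
\]
Since $1+u_p\le\epsilon^{-2}$, (\ref{eq:ud}) now gives
\begin{equation}\label{eq:udlin}
u_p=-e_{p-1}(g_{p-1}\sq)+\cO(N^{-1}),\qquad d_p(F)=e_{p-1}(D_pF)+\cO(N^{-1}).
\end{equation}

Martingale expansions are preserved by addition, by multiplication by bounded deterministic numbers, and by a unit delay in time. They also have the following property:
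\begin{equation}\label{eq:closure}
\text{if $Y_p(F)$ is linear in $F$ and has a martingale expansion, so does }\sum_{p=0}^nY_p(D_{p,n}F).
\end{equation}
Indeed, the remainders sum to $\cO(N^{-1})$, and $\sum_{p=k}^n\rho^{n-p}\varrho^{p-k}\le C\max(\rho,\varrho)^{(n-k)/2}$.

Take $Y_0=e_0$ and $Y_p=e_p-e_{p-1}D_p$. By (\ref{eq:udlin}), $Y_p(F)=(U_p^N-\phi_p\sq)(F)+\cO(N^{-1})$. Then (\ref{eq:closure}) gives the expansion of $e_n(F)$, and (\ref{eq:udlin}) gives those of $u_n$ and $d_n(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Let $o_p$ be the length of the shortest interval containing $0$ and all the $\tau_p^{ij}$. Then $\ell_p\le2/\epsilon+o_p$, and the first two bounds in (\ref{eq:trivial}) give $o_p\le4\epsilon^{-2}\ell_{p-1}$. We show by induction that $o_p\le BN^{1/2}$, where $B=24\epsilon^{-4}$. In view of (\ref{eq:trivial}), this proves the lemma for sufficiently large $N_*$.

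If $p=0$ or step $p$ is sparse, then $o_p\le4\epsilon^{-2}N^{1/2}$. If step $p$ is full, and either $p=1$ or step $p-1$ is sparse, then $o_p\le4\epsilon^{-2}(2/\epsilon+4\epsilon^{-2}N^{1/2})\le BN^{1/2}$.

Suppose that steps $p-1$ and $p$ are both full, and write $m=N_{p-1}$. By induction $\ell_{p-1}\le2BN^{1/2}$. So, for $N$ exceeding a constant that depends only on $\epsilon$, the truncation at step $p$ is inactive and
\[
\frac{m(1-\epsilon^2)}{(m-1)\kappa_p}\le1-\frac{\epsilon^2}2 .
\]
Let $b_y=q_p(\cdot,y)/\eta_{p-1}^N\{q_p(\cdot,y)\}$ and $s(y,y')=S_{p-1}^N(b_y\otimes b_{y'})$. With the convention $\tau_{p-1}^{kk}=0$,
\[
s(y,y')=\frac NmU_{p-1}^N\{\Gamma(b_y\otimes b_{y'})\}+\frac m{m-1}\sum_{k,l=1}^m\frac{b_y(\zeta_{p-1}^k)b_{y'}(\zeta_{p-1}^l)}{m^2}\,\tau_{p-1}^{kl}.
\]
The first term is at most $\epsilon^{-3}$ in modulus. The coefficients inside the sum add up to one, and each is at least $\epsilon^2/m^2$. Consequently
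\[
\sup s-\inf s\le2\epsilon^{-3}+\frac m{m-1}(1-\epsilon^2)\,o_{p-1}.
\]
Every $s_p^{ij}$ is a value of $s$, and $a_p^N=\phi_p\sq(s)$ by (\ref{eq:onestep}) with $F=1$. Hence
\[
o_p\le(\sup s-\inf s)/\kappa_p\le4\epsilon^{-3}+(1-\epsilon^2/2)BN^{1/2},
\]
which is at most $BN^{1/2}$ when $N\ge\epsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Put $\ell_{-1}=1$. Given $\F_{p-1}$, the first term of $S_p^N(F)$ in (\ref{eq:SN}) is a $U$-statistic. The second is a mean of $\lfloor N_p/2\rfloor$ independent terms in a sparse step, and a $U$-statistic in a full step. By (\ref{eq:hoeffding}) and (\ref{eq:trivial}),
\begin{equation}\label{eq:xi}
\|\xi_p(F)\|_r\le C_r\|\ell_{p-1}\|_rN^{-1/2}.
\end{equation}
By Lemma~\ref{lem:crude}, the formula of Lemma~\ref{lem:beta} always applies, and $|\kappa_p^{-1}-1|\le CN^{-1/2}$. Thus, for $p\ge1$,
\[
|\beta_p(F)|\le C\ell_{p-1}\{|d_p(\Gamma F)|+|d_p(F)|+|u_p|+N^{-1/2}\}.
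\]
Lemma~\ref{lem:stable} and the Cauchy--Schwarz inequality give $\|\beta_p(F)\|_r\le C_r\|\ell_{p-1}\|_{2r}N^{-1/2}$, a bound which is also true at $p=0$. Combining this with (\ref{eq:error}), (\ref{eq:xi}) and the bound on $D_{p,n}$,
\begin{equation}\label{eq:master}
\|(S_n^N-S_n)(F)\|_r\le C_rN^{-1/2}\sum_{p=0}^n\rho^{n-p}\|\ell_{p-1}\|_{2r}.
\end{equation}
Inserting the bound of Lemma~\ref{lem:crude} shows that
\begin{equation}\label{eq:weak}
S_n^N(F)=\cO(1).
\end{equation}

\emph{Part 1.} We have $\ell_0\le2/\epsilon$. For $p\ge1$, (\ref{eq:weak}) and Lemma~\ref{lem:beta} give $a_p^N=\cO(1)$. The $s_p^{ij}$ are conditionally identically distributed, so Jensen's inequality gives
\[
\|\ell_p\|_r\le2/\epsilon+2\|a_p^N\|_r+2\|s_p^{12}\|_r .
\]
Let $Y(y,y')=S_{p-1}^N\{q_p(\cdot,y)\otimes q_p(\cdot,y')\}$. Under (M), $\phi_p\le\epsilon^{-1}\bar\lambda_p$, where $\bar\lambda_p=\lambda_p/\lambda_p(1)$ is a deterministic probability measure. By Fubini's theorem and (\ref{eq:weak}),
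\[
E\{|Y(\zeta_p^1,\zeta_p^2)|^r\}\le\epsilon^{-2}\iint E\{|Y(y,y')|^r\}\,\bar\lambda_p({\rm d}y)\bar\lambda_p({\rm d}y')\le C_r .
\]
For either type of step, $\bar s=S_{p-1}^N(b_p^1\otimes b_p^2)$ satisfies $|\bar s|\le\epsilon^{-2}|Y(\zeta_p^1,\zeta_p^2)|$, so $\bar s=\cO(1)$. In a full step $s_p^{12}=\bar s$. In a sparse step, given $\F_{p-1}$ and $(A_{p-1},\zeta_p)$, the variable $s_p^{12}$ is a mean of $K_p\ge\ell_{p-1}^2$ independent terms with expectation $\bar s$ and modulus at most $\epsilon^{-2}\ell_{p-1}$. Hence $s_p^{12}-\bar s=\cO(1)$ by (\ref{eq:hoeffding}), and $\ell_p=\cO(1)$.

\emph{Part 2.} Insert part 1 into (\ref{eq:master}).

\emph{Part 3.} We now know that $\kappa_p^{-1}=1+\cO(N^{-1})$. Use this and part 2 in Lemma~\ref{lem:beta}, and collect all products of two $\cO(N^{-1/2})$ terms in the remainder. For $p\ge1$ this gives
\begin{align*}
a_p^N-a_p&=(S_{p-1}^N-S_{p-1})(g_{p-1}\sq)+a_pu_p+\cO(N^{-1}),\\
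\beta_p(F)&=c_p^{-1}d_p(\Gamma F)+S_{p-1}(D_pF)\,u_p-a_pd_p(F)+\cO(N^{-1}),
\end{align*}
while $\beta_0(F)=\cO(N^{-1})$. So $\beta_p(F)$ has a martingale expansion by Lemma~\ref{lem:stable}, and $\xi_p(F)$ has one by (\ref{eq:xi}) and part 1. By (\ref{eq:error}) and (\ref{eq:closure}), $(S_n^N-S_n)(F)$ has one too, and therefore so does $a_p^N-a_p$. With $\Delta_{k,p}$ the terms of this last expansion,
\[
\sum_{p=1}^n(a_p^N-a_p)=\sum_{k=0}^n\Delta_k+\cO(n/N),\qquad\Delta_k=\sum_{p=\max(k,1)}^n\Delta_{k,p}=\cO(N^{-1/2}).
\]
The $\Delta_k$ are martingale differences. Burkholder's inequality, in the form $\|\sum_k\Delta_k\|_r\le C_r(\sum_k\|\Delta_k\|_r^2)^{1/2}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:updated}]
We have $\eta_n(\psi_n)=\eta_n^N(\psi_n^N)=0$, and both functions are bounded by $2/\epsilon$. Lemma~\ref{lem:stable}, applied to $g_n\otimes1$ and $(g_n\varphi)\otimes1$, gives $\|\psi_n^N-\psi_n\|=\cO(N^{-1/2})$. By (\ref{eq:T1}) and Theorem~\ref{thm:S}, $T_n^N(\psi_n^N)=S_n(\psi_n\sq)+\cO(N^{-1/2})$. Apply Lemma~\ref{lem:limit}.
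\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}. If two laws of the data are within total variation distance $1/2$, and their targets differ by $\Delta$, then under one of them any estimator errs by at least $\Delta/2$ with probability at least $1/4$. The squared Hellinger distance $\int(f_1^{1/2}-f_0^{1/2})^2$ bounds the squared total variation distance and is subadditive over independent components. It is at most $2$, and at most $\int(f_1-f_0)^2/f_0$. Below, $\alpha\in(0,1/32]$ is a small constant and $C$ is universal.

\emph{Part 1: the models.} We hide a broadcast process \citep{evans2000} on the genealogical tree. Set
\[
L=\min\{n,\lceil\log N/(8\log8)\rceil\},\qquad\delta=\alpha(NL)^{-1/2},\qquad t=8^L\delta\le8\alpha N^{-3/8}\le1/4 .
\]
Under hypothesis $\iota\in\{0,1\}$, let $v_0=1$, and for $1\le k\le L$ let
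\[
v_k=(8^{L-k}+\iota)\delta,\qquad\theta_{n-k+1}=(v_k/v_{k-1})^{1/2}.
\]
All other $\theta_p$ are zero. Then $\theta_n\le t^{1/2}$ and every $\theta_p\le1/2$.

Let $H$ be an integer, and let $h_p:\{0,\ldots,H-1\}\to\{-1,1\}$ be maps with $h_p\equiv1$ for $p\ge n$. Define the spin of $x=(z,y)$ at time $p$ as $\omega_p(x)=y\,h_p(\lfloor Hz\rfloor)$. With $\lambda$ uniform on $\mathsf X$, take
\[
G_p\equiv1,\qquad M_0=\lambda,\qquad M_p(x,{\rm d}x')=\{1+\theta_p\omega_{p-1}(x)\omega_p(x')\}\lambda({\rm d}x').
\]
This model belongs to $\mathcal M$, with $\lambda_p=3\lambda/2$. We have $\eta_p=\lambda$, $\varphi=\omega_n$, $\eta_n(\varphi)=0$ and $M_p(\omega_p)=\theta_p\omega_{p-1}$. By (\ref{eq:sigma}), the target is $\sum_{k=0}^Lv_k$, whatever the maps $h_p$. Its values under the two hypotheses differ by $L\delta=\alpha(L/N)^{1/2}$.

Now let the values of $h_0,\ldots,h_{n-1}$ be independent uniform signs. It suffices to show that the two resulting mixture laws of the output are within total variation distance $1/2$. The ancestor indices $A$ are independent and uniform. The $z$-coordinates are independent and uniform, and independent of $A$ and the spins. The joint law of all these variables does not depend on the $h_p$.

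Except with probability $nN^2/H$, no two particles of the same generation $p<n$ have the same value of $\lfloor Hz\rfloor$. In that case the $y$-coordinates before time $n$ are independent uniform signs, given $A$, the $z$-coordinates and the spins. Since $H$ is arbitrary, it is enough to show that the two laws of $A$ together with the time $n$ spins have squared Hellinger distance at most $C\alpha^2$.

\emph{Part 1: the Hellinger distance.} Condition on $A$, and group the time $n$ particles into families according to their ancestor at time $n-L$. The spins at time $n-L$ are independent uniform signs, so the families are independent. For a family of size $m$, let $f_\iota$ be the density of its spins $y_1,\ldots,y_m$ relative to the uniform law.

Given the spins at time $n-1$, the $y_i$ are independent with means $\pm\theta_n$. Hence $f_\iota\ge(1-t^{1/2})^m$, and $|E(\prod_{i\in I}y_i)|\le t^{|I|/2}$ for every set $I$. These expectations vanish for odd $|I|$, by symmetry. Also $E(y_iy_j)=v_k$ if the most recent common ancestor of $i\ne j$ is at time $n-k$, so each pair correlation differs by exactly $\delta$ between the hypotheses. By Parseval's identity,
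\[
\int(f_1-f_0)^2\le m^2\delta^2+4\sum_{j\ge4}\binom mjt^j\le m^2\delta^2+4(mt)^4e^{mt}.
\]
If $m\le t^{-1/2}$, then $f_0\ge1/4$ and $e^{mt}\le2$. If $m>t^{-1/2}$, then $2\le2m^8t^4$. In both cases the squared Hellinger distance for the family is at most $4m^2\delta^2+32m^8t^4$.

We claim that $E(\sum m^j)\le C_jNL^{j-1}$, where the sum is over families. Indeed, $N^{-j}E(\sum m^j)$ is the probability that $j$ particles sampled uniformly with replacement lie in one family. Count the sampling as a first step, and then trace the ancestors back through $L$ further steps. At each step the number of distinct lineages falls by $i\ge1$ with conditional probability at most $C_jN^{-i}$. There are at most $(L+1)^{j-1}$ ways to distribute a total fall of $j-1$ among the steps, and the claim follows.

The law of $A$ is the same under both hypotheses. Averaging over $A$ therefore bounds the total squared Hellinger distance by
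\[
C(NL\delta^2+NL^7t^4)\le C(\alpha^2+\alpha^4L^7N^{-1/2})\le C\alpha^2 .
\]
Taking $\alpha$ small, and noting that $L\ge\min(n,\log N)/17$, proves part 1.

\emph{Part 2.} Let $\lambda_p$ be the law under which $z$ is uniform and $y$ is independent of $z$ with mean $\theta_p\in[1/4,1/2]$. Take $M_0=\lambda_0$, $M_p(x,\cdot)=\lambda_p$, $G_p(z,y)=(3+y)/4$ and $q_p(x,x')=G_{p-1}(x)$. These models belong to $\mathcal M$ and share the same $(G_p,q_p)$. By (\ref{eq:sigma}),
\[
\sigma_n^2(\varphi-\eta_n(\varphi))=1-\theta_n^2,\qquad\sigma_n^2(1)=\sum_{p=0}^{n-1}\frac{1-\theta_p^2}{(3+\theta_p)^2}.
\]
The functions $1-\theta^2$ and $(1-\theta^2)/(3+\theta)^2$ have derivatives bounded away from zero on $[1/4,1/2]$. All the particles are independent, and the law of $A$ given the particles does not depend on the $\theta_p$.

Start from $\theta_p\equiv1/4$. Increase either $\theta_n$ by $\alpha N^{-1/2}$, or each of $\theta_0,\ldots,\theta_{n-1}$ by $\alpha(nN)^{-1/2}$. In each case the squared Hellinger distance between the two laws of the output is at most $C\alpha^2$. The respective targets move by at least $\alpha N^{-1/2}/C$ and $\alpha(n/N)^{1/2}/C$. Taking $\alpha$ small completes the proof.
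\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bs}]
With $\tilde\varphi=\varphi-\eta_n^N(\varphi)$, (\ref{eq:T}) gives $NW_n^N(\tilde\varphi)=\exp\{-T_n^N(1)/N\}\,T_n^N(\tilde\varphi)$. By part 5 of Theorem~\ref{thm:main}, $\{T_n^N(1)-\sigma_n^2(1)\}/N\to0$ in probability when $n=o(N^2)$. The result follows from part 4, since $\sigma_n^2(1)\ge0$ and $\sigma_n^2(\varphi-\eta_n(\varphi))$ is bounded in $n$.
\end{proof}

\end{document}
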